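# Optimal Regret for Policy Optimization in Contextual Bandits with Heavy-Tailed Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Levy and Mansour (2026) showed that policy optimization with an offline least-squares oracle has regret $\widetilde O(\sqrt{K|\mathcal A|\log(|\mathcal F|/\delta)})$ in stochastic contextual bandits with losses in $[0,1]$. Here $K$ counts the rounds, $\mathcal A$ is the action set, and $\mathcal F$ is a realizable class. We remove both the boundedness assumption and the hidden logarithms. Still using only least squares, our algorithm has regret $O(\sqrt{K|\mathcal A|\log(|\mathcal F|/\delta)})$ with probability $1-\delta$ whenever the losses have bounded variance.

If only a moment of order $p\in(1,2]$ is bounded, the regret is $O(\sqrt{|\mathcal A|}\,K^{1/p}\log^{1-1/p}(|\mathcal F|/\delta))$. For every $p$, we prove that this is optimal up to a logarithmic factor among algorithms that use the oracle efficiently. For $p<2$, algorithms that enumerate $\mathcal F$ do polynomially better in $|\mathcal A|$. Thus two moments are the threshold at which least squares suffices for the statistically optimal rate.

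## 1 Introduction

*Policy Optimization* (PO) alternates between estimating the loss of each action and moving the policy, by an exponential update, toward the actions that look better. We study it in the stochastic *Contextual Multi-Armed Bandit* (CMAB) model. In each of $K$ rounds, the agent sees a random context, picks an action from $\mathcal A$, and observes the loss of that action alone. Her *regret* is her excess loss over the best context-dependent policy.

Generalization across contexts comes from *offline function approximation*. The expected loss belongs to a finite class $\mathcal F$, which the agent can reach only through a least-squares regression oracle. In this framework, Levy and Mansour (2026) proved that an optimistic PO algorithm has regret
$$O\Big(\sqrt{K|\mathcal A|\log(|\mathcal F|K/\delta)}\,\log K\Big).$$
Attias et al. (2026) then obtained the same rate, up to logarithms, without exploration bonuses.

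Both results assume losses in $[0,1]$. Latencies, insurance claims and revenues often have moderate means but occasional huge values, and least squares handles such values badly. One loss of size $B$ lets a predictor gain about $B$ by changing its value at a single point. In a general class, that change may be tied to errors everywhere else.

Clipping the losses does not solve the problem, because it introduces bias. With $n$ samples of bounded variance clipped at level $B$, the usual analysis gives squared error of order $B^{-2}+B\log|\mathcal F|/n$. This is $n^{-2/3}$ at best, which translates to regret $K^{2/3}$. Robust estimators with the rate $1/n$ exist, but they solve min-max problems over $\mathcal F$ instead of least-squares problems.

**Summary of our main contributions.** Suppose that the losses have $p$-th moment at most $\nu^p$, where $p\in(1,2]$.

1. We give a PO algorithm, `APO-CMAB`, with high-probability regret $O(\nu\sqrt{|\mathcal A|}\,K^{1/p}\log^{1-1/p}(|\mathcal F|/\delta))$ (Theorem 3.1). The case $p=2$, $\nu=1$ contains the setting of Levy and Mansour and sharpens their bound.
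2. The main tool is *anchored least squares*. It attains squared error $O(\nu^2\log(|\mathcal F|/\delta)/n)$ over any finite class of $[0,1]$-valued functions under a second-moment assumption, and it accesses the class only through ordinary least squares (Corollary 4.2).
3. We prove a lower bound for oracle-efficient algorithms that matches the regret up to a logarithmic factor, for every $p$ (Theorem 5.1). Without computational limits, $\sqrt{|\mathcal A|}$ can be replaced by $|\mathcal A|^{1-1/p}$ (Proposition 5.2).

### 1.1 Related Literature Review

**Contextual Multi-Armed Bandits (CMAB).** For bounded losses, Agarwal et al. (2012) proved the lower bound $\Omega(\sqrt{K|\mathcal A|\log|\mathcal F|/\log|\mathcal A|})$. Foster and Rakhlin (2020) reduced the problem to online regression. Simchi-Levi and Xu (2022) and Xu and Zeevi (2020) reduced it to offline regression, the former with regret $O(\sqrt{K|\mathcal A|\log(|\mathcal F|\log K/\delta)})$.

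The reductions of Simchi-Levi and Xu and of Qin and Zhang (2026) accept any accurate offline estimator, so they could be combined with a robust one. They do not say how to compute such an estimator with least squares. Our induction over epochs follows Agarwal et al. (2014) and Simchi-Levi and Xu, in the per-context form used by Qin and Zhang.

**PO methods.** Our update uses the clipped optimistic loss of Levy and Mansour (2026), with a different bonus. We take from Attias et al. (2026) the idea of freezing the predictor for an epoch and averaging the iterates. Their bound for vanilla PO with bounded losses is $O(\sqrt{K|\mathcal A|\log(|\mathcal F|/\delta)}\log^{3/2}(K|\mathcal A|))$.

**Heavy-tailed losses.** Bubeck et al. (2013) identified the rate $K^{1/p}|\mathcal A|^{1-1/p}$ for bandits without contexts. The closest work with general function classes is by Ye et al. (2025). They allow arbitrary contexts, but their regret depends on the eluder dimension, and their estimator is built from Catoni's robust mean instead of least squares.

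In regression, heavy tails are known to slow down least squares (Han and Wellner, 2019) and Huber regression (Fan et al., 2024) over rich classes. Median-of-means tournaments (Lugosi and Mendelson, 2020; Lecué and Lerasle, 2020) obtain robustness by comparing pairs of functions across the whole class. We use a tournament only on a short list of oracle outputs. Our anchoring term is inspired by second-order surrogate losses in online learning (van Erven and Koolen, 2016), and we analyze it with an inequality from self-normalized concentration (Bercu and Touati, 2008).

**Oracle lower bounds.** Hazan and Koren (2016) separated oracle-efficient from unrestricted online learning. Our construction is different. It adapts the moment-matching idea of statistical-query lower bounds (Diakonikolas et al., 2017).

## 2 Preliminaries and Notations

The context space $\mathcal C$ is finite but arbitrarily large, and $A:=|\mathcal A|\ge2$. Round $t=1,\dots,K$ proceeds as follows:

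1. A context $c_t$ is drawn independently from an unknown distribution $\mathcal D$.
2. The agent draws $a_t$ from her current policy $\pi_{(t)}(c_t,\cdot)$.
3. She observes $\ell_t$, a fresh copy of a real random variable $L(c_t,a_t)$.

We write $\ell(c,a)=\mathbb E[L(c,a)]$. The next assumption replaces $L(c,a)\in[0,1]$.

**Assumption 2.1 (Moments).** For known $p\in(1,2]$ and $\nu\ge1$, we have $\mathbb E|L(c,a)|^p\le\nu^p$ for all $(c,a)$.

No symmetry is required, and the noise may depend on $(c,a)$. Means in $[0,1]$ with variance at most $\sigma^2$ satisfy the assumption with $p=2$ and $\nu=1+\sigma$.

**Learning objective.** Let $\Delta(c,a)=\ell(c,a)-\min_{a'}\ell(c,a')$. The pseudo-regret and its average over contexts are
$$\mathcal R_K=\sum_{t=1}^K\langle\pi_{(t)}(c_t,\cdot),\Delta(c_t,\cdot)\rangle,\qquad 
\overline{\mathcal R}_K=\sum_{t=1}^K\mathbb E_{c\sim\mathcal D}\langle\pi_{(t)}(c,\cdot),\Delta(c,\cdot)\rangle .$$

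**Additional notations.** We abbreviate $x=(c,a)$ and write $[z]_B$ for the projection of $z$ onto $[-B,B]$. For a policy $\pi$, let $\|h\|_\pi^2=\mathbb E_{c\sim\mathcal D,\,a\sim\pi(c,\cdot)}[h(c,a)^2]$. A *$\pi$-sample* is a list of i.i.d. examples $(x_i,\ell_i)$ collected by playing $\pi$. The notation $O(\cdot)$ hides only universal constants.

### 2.1 Offline Function Approximation

Let $\mathcal F$ be a finite class of functions $\mathcal C\times\mathcal A\to[0,1]$.

**Assumption 2.2 (Realizability).** Some $f_\star\in\mathcal F$ equals $\ell$.

**Assumption 2.3 (Offline least-squares oracle).** Given a finite list of pairs $(x_i,y_i)$ with real labels, the oracle returns a minimizer of $\sum_i(f(x_i)-y_i)^2$ over $f\in\mathcal F$. Ties may be broken arbitrarily.

## 3 Algorithm and Main Result

`APO-CMAB` (Anchored Policy Optimization) has a regression component and a policy component. A parameter $r\ge1$ trades accuracy for oracle calls, and the reader may take $r=1$. The target accuracy for $n$ samples at confidence parameter $\lambda\ge1$ is
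$$\varepsilon(n,\lambda)=\nu\left(\frac{r(\lambda+\log|\mathcal F|)}{n}\right)^{1-1/p}.$$

The regression component improves a given predictor $g$, the *anchor*, using fresh data. For a small $\kappa>0$, it solves
$$\min_{f\in\mathcal F}\ \sum_i\Big[(f(x_i)-y_i)^2+\lfloor\kappa y_i^2\rfloor\,(f(x_i)-g(x_i))^2\Big].\tag{1}$$
This is an ordinary least-squares problem in which the example $(x_i,g(x_i))$ is repeated $\lfloor\kappa y_i^2\rfloor$ times.

To see why this helps, note that the pull of a large label grows linearly in $y_i$, while the penalty for following it grows quadratically. No single example can therefore offer a large gain. The price is that the anchor's own error enters the objective. Since $g$ is independent of the labels, its expected contribution is only $\kappa\,\mathbb E[y^2(g-f_\star)^2]$ per example. For small $\kappa$, each step contracts the error.

That contribution is itself heavy-tailed. To obtain high probability, we solve (1) on several random subsamples and select among the answers.

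> **Algorithm 1: Anchored least squares**
>
> **Refine**$(D,g,\lambda)$, where $D=(x_i,\ell_i)_{i=1}^n$:
> 1. Let $d=\lambda+\log|\mathcal F|$. If $n<17rd$, return $g$.
> 2. Set $B=\nu(n/(rd))^{1/p}$, $\ v=\nu^pB^{2-p}$, $\ \kappa=2^{-12}/v$, and $y_i=[\ell_i]_B$.
> 3. Repeat $Q=\lceil2\lambda e^{\lambda/r}\rceil$ times: form a set $J$ by keeping each index independently with probability $\alpha=1/(6r)$, and solve (1) over $i\in J$ with one oracle call. Let $\mathcal G$ be the set of answers.
> 4. For $f,f'\in\mathcal G$, let $\mathrm{MOM}(f,f')$ be the median-of-means, with $\lceil16d\rceil$ blocks, of the $n$ numbers $(f(x_i)-y_i)^2-(f'(x_i)-y_i)^2$.
> 5. Return a minimizer over $f\in\mathcal G$ of $\max_{f'\in\mathcal G}\mathrm{MOM}(f,f')$.
>
> **Regress**$(D,\lambda)$, where $|D|=2^I$:
> 1. Take disjoint folds $D_1,\dots,D_I$ of $D$ with $|D_j|=2^{I-j}$. Let $g_{I+1}\in\mathcal F$ be arbitrary.
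> 2. For $j=I,\dots,1$, set $g_j=\text{Refine}(D_j,\ g_{j+1},\ \lambda+2\log(j+1))$.
> 3. Return $g_1$.

The policy component works in $M=\lceil\log_2(K+1)\rceil$ epochs. Epoch $m$ has $n_m=2^{m-1}$ rounds, and the last epoch may be cut short. Set
$$\lambda_m=\log(6/\delta)+2\log(M-m+1),\qquad \varepsilon_m=\varepsilon(n_m,\lambda_m),\qquad \beta_m=\varepsilon_m/\sqrt A .$$
At the observed context, the agent runs exponential updates against optimistic gap estimates. The bonus of an action is inversely proportional to its current probability.

> **Algorithm 2: Anchored Policy Optimization for CMAB (`APO-CMAB`)**
>
> Let $\hat f_1\in\mathcal F$ be arbitrary. For $m=1,\dots,M$:
> 1. Define $\hat\Delta_m(c,a)=\hat f_m(c,a)-\min_{a'}\hat f_m(c,a')$ and $T_m=\lceil1/\beta_m\rceil$.
> 2. In each round of the epoch, observe the context $c$ and let $q_1$ be uniform on $\mathcal A$. For $k=1,\dots,T_m$, compute:
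>    - *Policy evaluation:* $\hat\ell_k(a)=\max\{0,\ \hat\Delta_m(c,a)-\beta_m/q_k(a)\}$.
>    - *Policy improvement:* $q_{k+1}(a)\propto q_k(a)\exp(-\hat\ell_k(a))$.
>
>    Play an action drawn from $\pi_m(c,\cdot)=\frac1{T_m}\sum_{k=1}^{T_m}q_k$ and record the example.
> 3. If $m<M$, set $\hat f_{m+1}=\text{Regress}(\text{examples of epoch }m,\ \lambda_m)$.

**Theorem 3.1 (Regret bound).** Let Assumptions 2.1–2.3 hold, $\delta\in(0,1/2]$ and $r\ge1$. With probability at least $1-\delta$,
$$\mathcal R_K=O\Big(\nu\sqrt{|\mathcal A|}\;K^{1/p}\,\big(r\log(|\mathcal F|/\delta)\big)^{1-1/p}\Big).$$
The algorithm makes at most $\delta^{-1/r}\log(1/\delta)\operatorname{polylog}(K)$ oracle calls. In particular, for $p=2$ and $r=1$,
$$\mathcal R_K=O\Big(\nu\sqrt{K|\mathcal A|\log(|\mathcal F|/\delta)}\Big).$$

A bound in expectation needs neither subsampling nor selection.

**Corollary 3.2 (Expected regret).** Take $r=1$ and $\delta=1/2$, and replace steps 3–5 of Refine by a single solution of (1) on all of $D$. Then the algorithm makes at most $M^2=O(\log^2(2K))$ oracle calls, and
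$$\mathbb E[\mathcal R_K]=O\big(\nu\sqrt{|\mathcal A|}\,K^{1/p}\log^{1-1/p}(2|\mathcal F|)\big).$$

**Discussion.** For $\delta=1/\mathrm{poly}(K)$, a sufficiently large constant $r$ keeps the rate and brings the number of calls below any fixed power of $K$. By comparison, the algorithm of Levy and Mansour makes $K$ calls. For arbitrary $\delta$, the choice $r=\log(e/\delta)$ gives $\log(1/\delta)\operatorname{polylog}(K)$ calls and costs a factor of at most $\sqrt r$ in regret. Computing the policy takes $O(A^{3/2}\sqrt K)$ operations per round and uses one stored predictor.

## 4 Regret Analysis

We first pass from $\mathcal R_K$ to $\overline{\mathcal R}_K$. The gaps lie in $[0,1]$ even though the losses are unbounded. Hence, by Lemma C.1, with probability at least $1-\delta/2$,
$$\mathcal R_K\le2\overline{\mathcal R}_K+\log(2/\delta).\tag{2}$$

We measure the quality of the estimated gaps by
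$$u_m(c)=\max_a\Big\{|\hat\Delta_m(c,a)-\Delta(c,a)|-\tfrac12\Delta(c,a)\Big\}\in[0,1].$$
Since $\Delta\le2\hat\Delta_m+2u_m$,
$$\overline{\mathcal R}_K\le2\underbrace{\sum_{m=1}^Mn_m\,\mathbb E_c\langle\pi_m(c,\cdot),\hat\Delta_m(c,\cdot)\rangle}_{\text{(i)}}+2\underbrace{\sum_{m=1}^Mn_m\,\mathbb E_c[u_m(c)]}_{\text{(ii)}}.\tag{3}$$
Term (i) is the regret as judged by the predictors, and term (ii) is the cost of their errors.

We begin with the regression guarantee. Complete proofs of the next four statements are in Appendix A.

**Lemma 4.1 (Contraction).** Fix a policy $\pi$, an anchor $g\in\mathcal F$ and $\lambda\ge1$. Let $D$ be a $\pi$-sample of size $n$. With probability at least $1-4e^{-\lambda}$, the output $\hat f$ of $\text{Refine}(D,g,\lambda)$ satisfies
$$\|\hat f-f_\star\|_\pi\le\tfrac14\|g-f_\star\|_\pi+10^4\,\varepsilon(n,\lambda).$$

*Proof sketch.* The anchoring term contains the square of the noise term. This yields an exponential moment bound from a variance assumption alone, so a union bound over $\mathcal F$ costs only $\log|\mathcal F|$. The penalty paid by $f_\star$ is small once $O(\lambda)$ examples are removed. Some subsample misses all of them, and the tournament finds an answer nearly as good as that subsample's.

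Iterating over the folds removes the dependence on the initial anchor.

**Corollary 4.2 (Convergence of anchored least squares).** Let $D$ be a $\pi$-sample whose size $n$ is a power of two, and let $\lambda\ge1$. With probability at least $1-3e^{-\lambda}$,
$$\|\text{Regress}(D,\lambda)-f_\star\|_\pi\le10^5\,\varepsilon(n,\lambda).$$

Next, the policy updates find good actions while keeping every action covered.

**Lemma 4.3 (Term (i) bound).** For all $m$, $c$ and $a$,
$$\frac{\beta_m}{\pi_m(c,a)}\le\beta_mA+3\hat\Delta_m(c,a),\qquad \langle\pi_m(c,\cdot),\hat\Delta_m(c,\cdot)\rangle\le2\beta_mA .$$
In particular, $\text{(i)}\le2\sum_m n_m\beta_mA$.

Coverage in one epoch makes the gap estimates of the next epoch accurate.

**Lemma 4.4 (Term (ii) bound).** For every realization of the predictors,
$$\text{(ii)}\le2+\sum_{m=1}^{M-1}n_m\Big(\beta_mA+\frac{64}{\beta_m}\|\hat f_{m+1}-f_\star\|_{\pi_m}^2\Big).$$

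We can now prove the main theorem.

*Proof of Theorem 3.1.* Let $d_0=\log(6|\mathcal F|/\delta)$. If $d_0>K$, the claim follows from $\mathcal R_K\le K$, so assume $d_0\le K$.

Given the earlier epochs, the examples of epoch $m<M$ form a $\pi_m$-sample. By Corollary 4.2, we have $\|\hat f_{m+1}-f_\star\|_{\pi_m}\le10^5\varepsilon_m$ for all $m<M$, except with probability
$$\sum_{m<M}3e^{-\lambda_m}\le\frac\delta2\sum_{i\ge2}i^{-2}\le\frac\delta2 .$$
Note that $\beta_mA=\varepsilon_m^2/\beta_m=\sqrt A\,\varepsilon_m$. On this event, (3) and Lemmas 4.3 and 4.4 therefore give
$$\overline{\mathcal R}_K=O\Big(1+\sqrt A\sum_{m=1}^Mn_m\varepsilon_m\Big).$$

Put $i=M-m$. Then $n_m\le K2^{-i}$ and $\lambda_m+\log|\mathcal F|\le d_0(1+2\log(i+1))$. Since $1/p\ge1/2$,
$$\sum_mn_m\varepsilon_m\le\nu K^{1/p}(rd_0)^{1-1/p}\sum_{i\ge0}2^{-i/2}\sqrt{1+2\log(i+1)}=O\big(\nu K^{1/p}(rd_0)^{1-1/p}\big).\tag{4}$$
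The regret bound follows from (2), because $\log(2/\delta)\le d_0\le K^{1/p}d_0^{1-1/p}$.

Finally, Refine is invoked at most $M^2$ times, always with confidence parameter at most $\bar\lambda=\log(6M^4/\delta)$. Each invocation makes at most $3\bar\lambda e^{\bar\lambda/r}$ oracle calls. ∎

## 5 Lower Bound

For $p<2$, the factor $\sqrt A$ in Theorem 3.1 exceeds the factor $A^{1-1/p}$ familiar from bandits without contexts. We show that the oracle forces this.

An algorithm is *oracle-based* if it is given an upper bound on $|\mathcal F|$ and otherwise accesses the class only through the oracle. It may submit arbitrary points, real labels and nonnegative weights, and it sees each returned function in full.

**Theorem 5.1 (Oracle lower bound).** Let $p\in(1,2]$, $\nu\ge2$, $A\ge2$, and let $1\le k\le K$ be an integer. Consider any oracle-based algorithm that makes at most $e^{k/1024}/100$ calls. There are an instance and an oracle satisfying Assumptions 2.1–2.3, with $\log|\mathcal F|=O(k\log(KA))$, for which
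$$\mathbb E[\mathcal R_K]\ge\frac1{1600}\min\big\{K,\ \nu\sqrt A\,K^{1/p}k^{1-1/p}\big\}.$$

This matches Corollary 3.2 up to a factor $O(\log^{1-1/p}(KA))$.

*Proof sketch.* The function $f_\star$ equals $1/2$ plus a random perturbation, which has size $\gamma$ at most actions and size $\gamma\sqrt A$ at about one action per context. Typical losses follow the large perturbations but reverse the small ones, and rare huge losses restore the correct means. The two effects are balanced so that a typical loss does not change the first two posterior moments of $f_\star(c,a)$. A least-squares objective is quadratic in each value, and we show that a fixed set of decoys almost always fits it at least as well as $f_\star$. The oracle then never has to reveal $f_\star$. Appendix B gives the complete proof.

The obstacle is computational, as a variant of Exp4 (Auer et al., 2002) with the truncation idea of Bubeck et al. (2013) shows.

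**Proposition 5.2 (Unrestricted algorithms).** Under Assumptions 2.1 and 2.2, an algorithm that enumerates $\mathcal F$ achieves
$$\mathbb E[\mathcal R_K]\le6\nu K^{1/p}(A\log|\mathcal F|)^{1-1/p}.$$

Up to logarithms, the price of the least-squares oracle is therefore $A^{1/p-1/2}$. It disappears exactly at $p=2$.

**Remark 5.3 (Misspecification).** Setting $\varrho=0$ in the construction of Appendix B, with any $\gamma\le1/(8\sqrt A)$, gives binary losses whose mean is uniformly within $2\gamma$ of a member of $\mathcal F$. That mean has the same law as $f_\star$, so the same proof gives regret at least $\gamma\sqrt AK/40$. The misspecification term of order $\gamma\sqrt AK$ in Foster and Rakhlin (2020) thus cannot be improved by oracle-based algorithms within this call budget.

## 6 Conclusions and Discussion

Bounded variance is enough for policy optimization with a least-squares oracle to reach the rate known for bounded losses. With fewer moments, the same algorithm remains nearly optimal among oracle-efficient methods, although these methods no longer reach the statistical limit.

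Several questions remain. The algorithm needs $p$ and $\nu$ as inputs, and we have neither optimized its constants nor tested it empirically. We also do not know whether the regret of Theorem 3.1 with $r=1$ can be attained with a number of calls polynomial in $\log(1/\delta)$. Finally, anchored least squares does not rely on the bandit structure, so it may be useful in contextual MDPs and other reductions to offline regression.

## References

- Agarwal, Dudík, Kale, Langford, Schapire. Contextual bandit learning with predictable rewards. AISTATS, 2012.
- Agarwal, Hsu, Kale, Langford, Li, Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. ICML, 2014.
- Attias, Levy, Ryabchenko, Mansour, Stemmer. Vanilla policy optimization is both optimal and differentially private for stochastic contextual bandits. arXiv:2609.33888, 2026.
- Auer, Cesa-Bianchi, Freund, Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
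- Bercu, Touati. Exponential inequalities for self-normalized martingales with applications. Ann. Appl. Probab., 2008.
- Bubeck, Cesa-Bianchi, Lugosi. Bandits with heavy tail. IEEE Trans. Inf. Theory, 2013.
- Diakonikolas, Kane, Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
- van Erven, Koolen. MetaGrad: Multiple learning rates in online learning. NeurIPS, 2016.
- Fan, Gu, Zhou. How do noise tails impact on deep ReLU networks? Ann. Statist., 2024.
- Foster, Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- Han, Wellner. Convergence rates of least squares regression estimators with heavy-tailed errors. Ann. Statist., 2019.
- Haussler, Welzl. ε-nets and simplex range queries. Discrete Comput. Geom., 1987.
- Hazan, Koren. The computational power of optimization in online learning. STOC, 2016.
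- Lecué, Lerasle. Robust machine learning by median-of-means: Theory and practice. Ann. Statist., 2020.
- Levy, Mansour. Optimal regret for policy optimization in contextual bandits. arXiv:2602.13700, 2026.
- Lugosi, Mendelson. Risk minimization by median-of-means tournaments. J. Eur. Math. Soc., 2020.
- Qin, Zhang. Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456, 2026.
- Simchi-Levi, Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. Math. Oper. Res., 2022.
- Xu, Zeevi. Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv:2007.07876, 2020.
- Ye, Jin, Agarwal, Zhang. Catoni contextual bandits are robust to heavy-tailed rewards. ICML, 2025.

## A Proofs: Regret Analysis

### A.1 Proof of Lemma 4.1

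Write $\varepsilon=\varepsilon(n,\lambda)$, $\|\cdot\|=\|\cdot\|_\pi$ and $h_f=f-f_\star$. If $n<17rd$, then $\varepsilon\ge17^{-1/2}$ and the claim is trivial. Otherwise $B\ge1$, $v\ge1$ and $\kappa\le1$.

For a generic example with loss $L$, let $y=[L]_B$ and $\xi=y-f_\star(x)$. We have
$$|L-y|\le|L|^pB^{1-p},\qquad y^2\le|L|^pB^{2-p},\qquad \xi^2\le2(1+y^2).$$
With the definitions of $B$ and $v$, these give
$$|\mathbb E[\xi\mid x]|\le\nu^pB^{1-p}=\varepsilon,\qquad \mathbb E[y^2\mid x]\le v,\qquad \mathbb E[\xi^2\mid x]\le4v,\qquad \frac{vrd}{n}=\varepsilon^2.\tag{5}$$

**Step 1: the basic inequality.** Define
$$U_i(f)=\Big(\frac14+\frac\kappa8\xi_i^2\Big)h_f(x_i)^2-2h_f(x_i)\xi_i+16\varepsilon^2,\qquad Z_i=2\kappa y_i^2h_g(x_i)^2+16\varepsilon^2 .$$
Let $f_J$ solve (1) over $J$, and put $w_i=\lfloor\kappa y_i^2\rfloor$. Compare its objective with that of $f_\star$, and use $(f-g)^2\ge\frac12h_f^2-h_g^2$. This yields
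$$\sum_{i\in J}\Big[\Big(1+\frac{w_i}2\Big)h_{f_J}(x_i)^2-2h_{f_J}(x_i)\xi_i\Big]\le2\sum_{i\in J}w_ih_g(x_i)^2 .$$
Moreover,
$$1+\frac{w_i}2\ge\frac{1+\kappa y_i^2}2\ge\frac14+\frac\kappa4(1+y_i^2)\ge\frac14+\frac\kappa8\xi_i^2 .$$
Since also $w_i\le\kappa y_i^2$,
$$\sum_{i\in J}U_i(f_J)\le\sum_{i\in J}Z_i.\tag{6}$$

**Step 2: an exponential moment.** Fix $f$ and $i$, and drop the index $i$. Let $h=h_f(x)$, $\theta=\kappa/16$ and $z=2\theta h\xi$. Then $z^2/2=\theta\kappa h^2\xi^2/8$, so
$$-\theta U(f)=z-\frac{z^2}2-\frac{\theta h^2}4-16\theta\varepsilon^2 .$$
By (5),
$$\mathbb E[z\mid x]\le2\theta|h|\varepsilon\le\theta\Big(\frac{h^2}{16}+16\varepsilon^2\Big),\qquad \mathbb E\Big[\frac{z^2}2\,\Big|\,x\Big]\le\frac{\theta\kappa vh^2}2\le\frac{\theta h^2}{16}.$$
The inequality $e^{z-z^2/2}\le1+z+z^2/2$ (Lemma C.6) now gives
$$\mathbb E[e^{-\theta U(f)}\mid x]\le e^{-\theta h^2/8}\le1-\frac{\theta h^2}{16}.$$
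Averaging over $x$ and over membership in $J$,
$$\mathbb E\,e^{-\theta\mathbf 1\{i\in J\}U_i(f)}\le1-\frac{\alpha\theta\|h_f\|^2}{16}.$$
By independence across $i$, for any sampling rate $\alpha\in(0,1]$,
$$\mathbb E\exp\Big(\theta\Big[\frac{\alpha n}{16}\|h_f\|^2-\sum_{i\in J}U_i(f)\Big]\Big)\le1.\tag{7}$$

We have $Q\le3\lambda e^\lambda\le e^{3\lambda}$, and hence $\log(Q|\mathcal F|e^\lambda)\le4d$. Apply Markov's inequality to (7), take a union bound over $\mathcal F$ and the $Q$ subsamples, and use (6). With probability at least $1-e^{-\lambda}$, every subsample satisfies
$$\frac{\alpha n}{16}\|h_{f_J}\|^2\le\sum_{i\in J}Z_i+\frac{64d}\kappa.\tag{8}$$

**Step 3: some subsample is good.** The anchor is fixed, so (5) gives
$$\mathbb EZ_i\le\zeta:=2^{-11}\|h_g\|^2+16\varepsilon^2 .$$
Let $W_i=\min\{1,\lambda Z_i/(n\zeta)\}$, so that $\sum_i\mathbb EW_i\le\lambda$. By Lemma C.1, $\sum_iW_i\le3\lambda$ with probability at least $1-e^{-\lambda}$.

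Fix data for which this holds, and call an index $i$ *large* if $W_i=1$. There are at most $3\lambda$ large indices, and the remaining $Z_i$ sum to at most $3n\zeta$.

A subsample avoids all large indices with probability at least $(1-\alpha)^{3\lambda}\ge e^{-6\alpha\lambda}=e^{-\lambda/r}$. Independently, by Markov's inequality, its remaining $Z_i$ sum to at most $6\alpha n\zeta$ with probability at least $1/2$. By the choice of $Q$, some subsample has both properties, except with probability $e^{-\lambda}$.

For that subsample, (8) and (5) give
$$\|h_{f_J}\|^2\le96\zeta+\frac{1024\,d}{\alpha n\kappa}=96\zeta+6\cdot2^{22}\varepsilon^2\le\frac{\|h_g\|^2}{16}+2^{26}\varepsilon^2 .$$
Consequently,
$$\rho:=\min_{f\in\mathcal G}\|h_f\|\le\tfrac14\|h_g\|+2^{13}\varepsilon .$$

**Step 4: selection.** Fix $f,f'\in\mathcal F$ and consider
$$(f(x)-y)^2-(f'(x)-y)^2=(f(x)-f'(x))(f(x)+f'(x)-2y).$$
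By (5), its mean is within $2\varepsilon\|f-f'\|$ of $\|h_f\|^2-\|h_{f'}\|^2$. Its second moment is at most $(8+8v)\|f-f'\|^2\le16v\|f-f'\|^2$.

Each block has at least $n/(34d)$ examples. By Lemma C.2, the median-of-means is within
$$8\sqrt{34vd/n}\,\|f-f'\|\le47\varepsilon\|f-f'\|$$
of the mean, except with probability $e^{-2d}$. Set $\omega=50\varepsilon$. By a union bound, with probability at least $1-e^{-\lambda}$, all pairs in $\mathcal F$ satisfy
$$\big|\mathrm{MOM}(f,f')-(\|h_f\|^2-\|h_{f'}\|^2)\big|\le\omega\,(\|h_f\|+\|h_{f'}\|).$$

Let $f_0\in\mathcal G$ attain $\rho$. For every $f'\in\mathcal G$,
$$\mathrm{MOM}(f_0,f')\le(\rho+\|h_{f'}\|)(\rho-\|h_{f'}\|+\omega)\le(2\rho+\omega)\omega,$$
because the middle expression is positive only when $\rho\le\|h_{f'}\|<\rho+\omega$. In contrast, if $\|h_f\|>\rho+2\omega$, then
$$\mathrm{MOM}(f,f_0)\ge(\|h_f\|+\rho)(\|h_f\|-\rho-\omega)>(2\rho+\omega)\omega,$$
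so $f$ is not selected. Hence $\|h_{\hat f}\|\le\rho+100\varepsilon$.

The four failure events have total probability at most $4e^{-\lambda}$. ∎

### A.2 Proof of Corollary 4.2

The anchor $g_{j+1}$ is independent of $D_j$, so Lemma 4.1 applies conditionally at each step. The total failure probability is at most
$$4e^{-\lambda}\sum_{j\ge1}(j+1)^{-2}\le3e^{-\lambda}.$$
Let $\varepsilon=\varepsilon(n,\lambda)$. Since $1-1/p\le1/2$,
$$\varepsilon\big(n2^{-j},\ \lambda+2\log(j+1)\big)\le\varepsilon\sqrt{2^j(1+2\log(j+1))}\le2^{j+1}\varepsilon.\tag{9}$$
Unrolling the contraction gives
$$\|g_1-f_\star\|_\pi\le4^{-I}+10^4\varepsilon\sum_{j\ge1}4^{1-j}2^{j+1}=n^{-2}+8\cdot10^4\varepsilon .$$
Finally, $n^{-2}\le n^{-1/2}\le\varepsilon$. ∎

### A.3 Proof of Lemma 4.3

Fix $m$ and $c$, and omit them from the notation. Since $\hat\ell_k\in[0,1]$, the normalizer of the update satisfies
$$N_k=\sum_aq_k(a)e^{-\hat\ell_k(a)}\le1-\tfrac12\langle q_k,\hat\ell_k\rangle\le1 .$$

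If $\hat\ell_k(a)=0$, then $q_{k+1}(a)\ge q_k(a)$. Otherwise $q_k(a)>\beta/\hat\Delta(a)$ and $q_{k+1}(a)\ge q_k(a)/e$. By induction,
$$q_k(a)\ge\min\Big\{\frac1A,\ \frac{\beta}{e\hat\Delta(a)}\Big\}\quad\text{for all }k,$$
where $\beta/0=\infty$. The average $\pi$ obeys the same bound, which proves the first inequality.

Let $\hat a$ satisfy $\hat\Delta(\hat a)=0$. Then $\hat\ell_k(\hat a)=0$ for all $k$, so
$$1\ge q_{T+1}(\hat a)=\frac1A\prod_{k=1}^TN_k^{-1}\ge\frac1A\exp\Big(\frac12\sum_{k=1}^T\langle q_k,\hat\ell_k\rangle\Big).$$
Thus $\sum_k\langle q_k,\hat\ell_k\rangle\le2\log A\le A$. By the definition of $\hat\ell_k$, we also have $\langle q_k,\hat\Delta\rangle\le\langle q_k,\hat\ell_k\rangle+\beta A$. Averaging over $k$ gives
$$\langle\pi,\hat\Delta\rangle\le A/T+\beta A\le2\beta A .\qquad∎$$

### A.4 Proof of Lemma 4.4

Fix $m<M$ and a context $c$, which we omit from the notation. Let $h=\hat f_{m+1}-f_\star$ and $\mathcal E=\sum_a\pi_m(a)h(a)^2$. By the AM-GM inequality,
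$$|h(a)|\le\frac{\beta_m}{48\pi_m(a)}+\frac{12\pi_m(a)h(a)^2}{\beta_m}.$$
Apply Lemma 4.3 and $\hat\Delta_m\le\frac32\Delta+u_m$ to obtain
$$|h(a)|\le\tfrac12\Delta(a)+z,\qquad\text{where}\quad z=\frac{u_m}{16}+\frac{\beta_mA}{48}+\frac{12\mathcal E}{\beta_m}.$$

Evaluating this at an optimal action shows that $\min_a\hat f_{m+1}(a)\le\min_af_\star(a)+z$. Conversely, every action satisfies
$$\hat f_{m+1}(a)\ge\min_{a'}f_\star(a')+\tfrac12\Delta(a)-z .$$
The two minima therefore differ by at most $z$, and $|\hat\Delta_{m+1}(a)-\Delta(a)|\le\frac12\Delta(a)+2z$. That is, $u_{m+1}\le2z$.

Taking the expectation over $c$,
$$\mathbb E_c[u_{m+1}]\le\frac18\mathbb E_c[u_m]+\frac{\beta_mA}{24}+\frac{24}{\beta_m}\|\hat f_{m+1}-f_\star\|_{\pi_m}^2 .$$
Multiply by $n_{m+1}=2n_m$, sum over $m<M$, and use $n_1\mathbb E_c[u_1]\le1$:
$$\text{(ii)}\le1+\frac14\,\text{(ii)}+\sum_{m<M}n_m\Big(\frac{\beta_mA}{12}+\frac{48}{\beta_m}\|\hat f_{m+1}-f_\star\|_{\pi_m}^2\Big).$$
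Rearranging proves the lemma. ∎

### A.5 Proof of Corollary 3.2

Consider one invocation of the simplified Refine, in the notation of Section A.1. Use (7) with $\alpha=1$, sum over $f$, and apply Jensen's inequality:
$$\mathbb E\max_{f\in\mathcal F}\Big[\frac n{16}\|h_f\|^2-\sum_{i=1}^nU_i(f)\Big]\le\frac{\log|\mathcal F|}\theta .$$
Together with (6), this gives
$$\mathbb E\|h_{\hat f}\|^2\le16\zeta+\frac{256\,d}{\kappa n}=2^{-7}\|h_g\|^2+O(\varepsilon^2).$$
The final bound also holds trivially when $n<17d$.

Unrolling with (9) yields $\mathbb E\|\hat f_{m+1}-f_\star\|_{\pi_m}^2=O(\varepsilon_m^2)$. Since $\mathbb E[\mathcal R_K]=\mathbb E[\overline{\mathcal R}_K]$, the claim follows from (3), Lemmas 4.3 and 4.4, and (4). Each of the at most $M^2$ invocations makes at most one call. ∎

## B Proofs: Lower Bound

### B.1 Proof of Theorem 5.1

**The instance.** Contexts are uniform on a set of size $100K^2$, so there are $N=100K^2A$ pairs $x=(c,a)$. Set
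$$\varrho=\frac k{100K},\qquad B=\frac\nu2\varrho^{-1/p},\qquad \gamma=\min\Big\{\frac\nu4\varrho^{1-1/p},\ \frac1{8\sqrt A}\Big\},\qquad s=\gamma\sqrt A .$$
Draw independent variables $V_x$ with uniformly random signs. Independently of its sign, $|V_x|$ equals $s$ with probability $1/(A+1)$ and $\gamma$ otherwise. Let $f_\star(x)=\frac12+V_x$.

Define $\psi(z)=z$ if $|z|=s$, and $\psi(z)=-z$ if $|z|=\gamma$. By symmetry and the identity $s^2=A\gamma^2$,
$$\mathbb EV_x=\mathbb E\psi(V_x)=\mathbb E[\psi(V_x)V_x]=\mathbb E[\psi(V_x)V_x^2]=0,\qquad \mathbb EV_x^2\le2\gamma^2.\tag{10}$$

Given $V$, the loss at $x$ is $\frac12+\xi$, where $\xi$ is drawn as follows:

- With probability $1-\varrho$, the loss is *light*: $\xi\in\{\pm\frac12\}$ has mean $\psi(V_x)/(1-\varrho)$.
- With probability $\varrho$, the loss is *heavy*: $\xi\in\{\pm B\}$ has mean $(V_x-\psi(V_x))/\varrho$.

Both distributions exist, because $s/(1-\varrho)\le1/4$ and $2\gamma/\varrho\le B$. The loss has mean $f_\star(x)$. By Minkowski's inequality, its $L_p$ norm is at most $1+\varrho^{1/p}B\le\nu$.

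Call a distribution on $\{\pm\gamma,\pm s\}$ *balanced* if it has mean zero, has second moment at most $2\gamma^2$, and gives each sign probability at least $1/4$. The prior is balanced. After one light loss at $x$, the posterior density of $V_x$ relative to the prior is
$$1\pm\frac{2\psi(V_x)}{1-\varrho}\in\Big[\frac12,\frac32\Big].$$
By (10), this posterior is balanced too.

**The class.** By Lemma C.4, there is a set $\mathcal N\subseteq\{\pm1\}^N$ with $\log|\mathcal N|=O(k+\log N)$ that meets every halfspace containing at least a $(3/32)^k$ fraction of the cube.

Let $\mathcal F_0$ consist of all functions $\frac12+z$, where $z\in\{\pm\gamma,\pm s\}^N$ differs from $\gamma\chi$ in at most $2k$ coordinates for some $\chi\in\mathcal N$. Put $\mathcal F=\mathcal F_0\cup\{f_\star\}$. Then $|\mathcal F|\le1+|\mathcal N|(4N)^{2k}$, as required. The algorithm is given this bound and may even be told $\mathcal F_0$.

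The oracle returns the best member of $\mathcal F_0$, with a fixed tie-breaking rule, unless $f_\star$ is strictly better than all of them.

**Lemma B.1 (Hiding).** Suppose that the $V_x\in\{\pm\gamma,\pm s\}$ are independent, and balanced outside a set $I_0$ of size at most $k$. For any fixed query, $f_\star$ is strictly better than all of $\mathcal F_0$ with probability at most $e^{-k/1024}$.

*Proof.* Up to an additive constant, the objective at $\frac12+z$ equals $-\sum_xX_x(z_x)$, where
$$X_x(z)=b_xz-w_x(z^2-\gamma^2),\qquad b_x\in\mathbb R,\quad w_x\ge0 .$$
We call $\sum_xX_x(z_x)$ the score. On $\{\pm\gamma,\pm s\}$ we have $X_x(z)\le b_xz$, with equality at $\pm\gamma$. Let $\mu_x\ge\gamma|b_x|$ be the maximum of $X_x$ over these four values.

Let $I_1$ be the $k$ coordinates outside $I_0$ with the largest $\mu_x$, and let $\mu=\min_{x\in I_1}\mu_x$. Let $R$ be the set of remaining coordinates, and put $\sigma^2=\gamma^2\sum_{x\in R}b_x^2$. If $\mu=0$, some member of $\mathcal F_0$ maximizes every $X_x$, and we are done. So assume $\mu>0$.

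*The score of the decoys.* Some member of $\mathcal F_0$ has score $\sum_{x\in I_0\cup I_1}\mu_x+\tau$, where
$$\tau=\max_{\chi\in\mathcal N}\ \gamma\sum_{x\in R}b_x\chi_x .$$
By symmetry of the cube and the choice of $\mathcal N$, we have $\tau\ge0$.

Suppose that $\sigma^2\ge2k\mu^2$. Then $\gamma^2b_x^2\le\sigma^2/(2k)$ on $R$. We can therefore greedily partition $R$ into $k$ groups, each with $\sum\gamma^2b_x^2\ge\sigma^2/(2k)$. By Lemma C.3, uniform signs make every group contribute at least $\sigma/\sqrt{8k}$ with probability at least $(3/32)^k$. Hence $\tau\ge\sigma\sqrt{k/8}$ in this case.

*The score of $f_\star$.* Let $0<\theta\le1/\mu$. For $x\in R$, put
$$Y_x=\max\{X_x(V_x),\,-|b_xV_x|\}.$$
Then $X_x(V_x)\le Y_x\le\min\{b_xV_x,\mu\}$ and $|Y_x|\le|b_xV_x|$. Since $V_x$ is balanced,
$$\mathbb Ee^{\theta Y_x}\le1+\theta\,\mathbb EY_x+\theta^2\,\mathbb EY_x^2\le\exp(2\theta^2\gamma^2b_x^2).$$

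For $x\in I_1$, the variable $X_x(V_x)-\mu_x$ is nonpositive. It is at most $-\mu$ whenever $b_xV_x\le0$, which has probability at least $1/4$. Thus
$$\mathbb Ee^{\theta(X_x(V_x)-\mu_x)}\le1-\tfrac14(1-e^{-\theta\mu})\le e^{-\theta\mu/8}.$$
For $x\in I_0$, we use only $X_x(V_x)\le\mu_x$.

By Markov's inequality, $f_\star$ outscores $\mathcal F_0$ with probability at most
$$\exp\Big(-\theta\tau-\frac{k\theta\mu}8+2\theta^2\sigma^2\Big).$$

- If $\sigma^2<2k\mu^2$, take $\theta=1/(64\mu)$. The exponent is at most $-k/512+k/1024$.
- Otherwise, take $\theta=\sqrt{k/128}/\sigma\le1/\mu$. The exponent is at most $-k/32+k/64$.

In both cases the exponent is at most $-k/1024$. ∎

**The regret.** Consider an *ideal* game, played with the same randomness, in which the oracle always answers from $\mathcal F_0$.

In the ideal game, oracle answers carry no information about $V$ beyond the history. Given the history and the algorithm's coins, the $V_x$ are therefore independent, and each is updated only by the losses observed at $x$.

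A context repeats with probability at most $1/200$. By Markov's inequality, more than $k$ losses are heavy with probability at most $1/100$. As long as neither has happened, Lemma B.1 applies to each query conditionally on the history, with $I_0$ the pairs at which a heavy loss was seen. By the call budget, the real and ideal games differ with probability at most
$$\frac1{200}+\frac1{100}+\frac1{100}=\frac1{40}.$$

In each round of the ideal game, $c_t$ is new with probability at least $0.99$. In that case, $(V_{(c_t,a)})_{a\in\mathcal A}$ has its prior law and is independent of $a_t$. The played action has $V_{(c_t,a_t)}>0$ with probability $1/2$. Independently, some other action has value $-s$ with probability
$$1-\Big(1-\frac1{2(A+1)}\Big)^{A-1}\ge\frac16 .$$
When both occur, the played action has gap at least $s$.

All gaps are at most $2s$. Averaged over $V$, the expected regret in the real game is therefore at least
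$$\frac{0.99\,sK}{12}-\frac{2sK}{40}\ge\frac{sK}{40}.$$
Some fixed $V$ attains this bound. Since $s\ge\frac1{40}\min\{1,\ \nu\sqrt A\,(k/K)^{1-1/p}\}$, the theorem follows. ∎

### B.2 Proof of Proposition 5.2

Assume $|\mathcal F|\ge2$, and let $\eta=\big(\log|\mathcal F|/(KA^{p-1})\big)^{1/p}$. If $\eta>1$, the claimed bound exceeds $K$, so assume $\eta\le1$.

Treat each $f\in\mathcal F$ as an expert that recommends a minimizer of $f(c_t,\cdot)$, and run exponential weights. Let $q_t(a)$ be the total normalized weight of the experts recommending $a$, and play $a_t\sim q_t$. For each recommended action, define
$$Y_t(a)=\mathbf 1\{a_t=a\}\Big[\frac{\eta\ell_t}{\nu q_t(a)}\Big]_1,\qquad b_t(a)=\min\{\eta,\ \eta^pq_t(a)^{1-p}\}.$$
Charge the experts recommending $a$ the loss $G_t(a)=(Y_t(a)-b_t(a))/2\in[-1,1]$.

For every real $z$, both $|z-[z]_1|$ and $[z]_1^2$ are at most $\min\{|z|,|z|^p\}$. Conditionally on the history and $c_t$, it follows that
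$$\Big|\mathbb EY_t(a)-\frac\eta\nu f_\star(c_t,a)\Big|\le b_t(a),\qquad \mathbb E\,G_t(a)^2\le\frac{\mathbb EY_t(a)^2+b_t(a)^2}2\le b_t(a).$$
By concavity, summing over the recommended actions,
$$\langle q_t,b_t\rangle\le\eta^p\sum_aq_t(a)^{2-p}\le\eta^pA^{p-1}.$$

Apply Lemma C.5 against the expert $f_\star$ and take expectations:
$$\frac\eta{2\nu}\mathbb E[\mathcal R_K]\le\log|\mathcal F|+2\sum_{t=1}^K\mathbb E\langle q_t,b_t\rangle\le3\log|\mathcal F| .$$
Substituting $\eta$ gives the claim. ∎

## C Auxiliary Lemmas

All statements in this appendix are standard.

### Concentration Inequalities

**Lemma C.1.** Let $X_1,\dots,X_n\in[0,1]$ be adapted to a filtration $(\mathcal H_i)$. With probability at least $1-e^{-\lambda}$,
$$\sum_iX_i\le2\sum_i\mathbb E[X_i\mid\mathcal H_{i-1}]+\lambda .$$

*Proof.* Since $e^z\le1+2z$ on $[0,1]$, the process $\exp\big(\sum_i(X_i-2\mathbb E[X_i\mid\mathcal H_{i-1}])\big)$ is a supermartingale. Apply Markov's inequality. ∎

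**Lemma C.2 (Median-of-means).** From $n$ i.i.d. variables of variance at most $\sigma^2$, form $b\le n$ disjoint blocks of size $\lfloor n/b\rfloor$. With probability at least $1-e^{-b/8}$, a median of the block averages is within $2\sigma/\sqrt{\lfloor n/b\rfloor}$ of the mean.

*Proof.* By Chebyshev's inequality, each block average misses this range with probability at most $1/4$. By Hoeffding's inequality, at least half of them miss it with probability at most $e^{-b/8}$. ∎

**Lemma C.3.** If $S=\sum_ib_i\chi_i$ for independent uniform signs $\chi_i$, then $\Pr(S\ge\|b\|_2/2)\ge3/32$.

*Proof.* We have $\mathbb ES^4\le3\|b\|_2^4$, so the Paley–Zygmund inequality gives $\Pr(S^2\ge\|b\|_2^2/4)\ge3/16$. The claim follows by symmetry. ∎

### Nets and Exponential Weights

**Lemma C.4 (Haussler and Welzl, 1987).** For every finite $X\subset\mathbb R^N$ and $\eta\in(0,1/2)$, some subset of $X$ of size $O\big(\frac N\eta\log\frac N\eta\big)$ meets every halfspace that contains at least $\eta|X|$ points of $X$.

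**Lemma C.5 (Exponential weights).** Let $G_t\in[-1,1]^n$ and $q_t(i)\propto\exp(-\sum_{t'<t}G_{t'}(i))$. For every $i$,
$$\sum_t\big(\langle q_t,G_t\rangle-G_t(i)\big)\le\log n+\sum_t\langle q_t,G_t^2\rangle .$$

*Proof.* The logarithm of the total weight starts at $\log n$ and ends at no less than $-\sum_tG_t(i)$. By Lemma C.6, it increases by at most $\langle q_t,G_t^2-G_t\rangle$ in round $t$. ∎

### Additional Algebraic Lemmas

**Lemma C.6.** The following inequalities hold:

- $e^z\le1+z+z^2$ for $z\le1$.
- $e^{-z}\le1-z/2$ for $z\in[0,1]$.
- $e^{z-z^2/2}\le1+z+z^2/2$ for all real $z$.

*Proof.* The first two are elementary. For the third, use $z-z^2/2\le\log(1+z)$ when $z\ge0$, and $e^z\le1+z+z^2/2$ when $z<0$. ∎
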